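\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{Seeds, time and accuracy in graph matching\\ for piecewise Lipschitz graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors and under a standard lattice assumption, how accurately two networks sampled from one piecewise Lipschitz graphon can be matched in polynomial time. The minimax error is of order $n^{-1/4}$. If learning with errors (LWE) is subexponentially hard, the best polynomial-time error is only $(\log n)^{-\Theta(1)}$, and with $s\ge1$ seeds it is $s^{-3/2}+n^{-1/4}$ up to logarithms. Under exponential hardness of Ring-LWE, running time $n^t$ essentially replaces $s$ by $s+t$. For globally Lipschitz graphons, beating $s^{-3/2}$ by a power of $n$ would give polynomial-size circuits for graph isomorphism. The main construction encodes an arbitrary noisy linear system in the rotations of a graphon's pieces.
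\end{abstract}

\section{Introduction}

Two networks have edge probability matrices $W^{(1)}$ and $W^{(2)}$, generated by the same graphon. Graph matching asks for a permutation matrix $P$, computed from the observed edges, with a small value of
\begin{equation}
\Loss(P)=\frac1n\big\|PW^{(1)}P^T-W^{(2)}\big\|_F .
\end{equation}
For Lipschitz graphons, \citet{zhang} gave a consistent polynomial-time method, with error bound $(\log\log n/\log n)^{1/2}$. It samples a few nodes and enumerates their correspondences. That paper closes by conjecturing an extension to piecewise Lipschitz graphons and by raising two questions. Can a feasible method achieve a much better rate? How much can be gained from seeds, that is, from nodes whose partners are known?

Work on graphon estimation does not answer these questions. The minimax rates are known \citep{gao}, polynomial rates are attainable in polynomial time \citep{zlz,xu}, and the low-degree lower bounds of \citet{luo} concern the gap between two polynomial rates. Work on seeds concerns the recovery of a true correspondence, under edge correlation \citep{mossel} or in low-rank models \citep{qi}. We know of no published computational lower bound for Zhang's problem.

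The closest hardness result is that of \citet{odonnell}. Building on \citet{cfi}, they reduce random noisy 3XOR to the matching of nearly isomorphic graphs. We borrow their comparison of a linear system with its homogeneous version, and their use of random right-hand sides for robust soundness. Their graphs are not smooth and differ in a constant fraction of their edges. Ours must be statistically indistinguishable from two samples of one graphon with a one-dimensional latent space. We therefore need a problem that stays hard under extremely small noise, and we use LWE \citep{regev}. Lattice problems have been used for other statistical lower bounds \citep{bruna}, and the hardness of simultaneous approximation modulo one goes back to \citet{lagarias}.

We answer both questions for piecewise Lipschitz graphons. With $s$ seeds and time $n^t$, the optimal error is
\begin{equation}\label{eq:rate}
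(s+t)^{-3/2}+n^{-1/4},
\end{equation}
up to a power of $\log n$ and an arbitrarily small power of $s+t$. The upper bound is unconditional. The lower bound uses LWE for bounded $t$ and Ring-LWE for growing $t$. Thus polynomial-time consistency does extend to this class, but its logarithmic speed is unavoidable. Reaching the minimax rate takes about $n^{1/6}$ seeds, or time about $\exp(n^{1/6})$.

\section{Set up}

Fix $L\ge1$. Let $\F_L$ consist of the symmetric functions $f:[0,1)^2\to[0,1]$ for which $[0,1)$ can be cut into finitely many consecutive half-open intervals $I_1,\dots,I_K$, called pieces, such that every slice $f(\cdot,y)$
\begin{itemize}
\item is $L$-Lipschitz on each piece, and
\item jumps by at most $L\min(|I_j|,|I_{j+1}|)$ between $I_j$ and $I_{j+1}$.
\end{itemize}
So a jump is no larger than the variation allowed inside an adjacent piece. Every piecewise Lipschitz graphon, including every block model, lies in some $\F_L$. The case $K=1$ is Zhang's class.

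Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1)$. The first $s$ nodes are seeds, where $0\le s\le n/2$: we set $\eta_i=\xi_i$ for $i\le s$, and the other $\eta_i$ are fresh uniform variables. Put $W^{(1)}_{ij}=f(\xi_i,\xi_j)$ and $W^{(2)}_{ij}=f(\eta_i,\eta_j)$. We observe adjacency matrices with conditionally independent entries $A^{(\ell)}_{ij}\sim\mathrm{Bernoulli}(W^{(\ell)}_{ij})$, $i<j$. Define
\[
\R(n,s,T)=\inf_{\widehat P}\ \sup_{f\in\F_L}\E\,\Loss(\widehat P),
\]
where $\widehat P$ ranges over randomized Boolean circuits of size at most $T$.

Next we state the hardness assumptions. Let $m$ be a power of two and let $q\ge m^2$ be a prime with $q\equiv1\pmod{2m}$. In LWE, one receives a uniform matrix $\Gamma\in\Z_q^{M\times m}$ with $M\le m^3$, together with a vector that is either uniform on $\Z_q^M$ or equal to $\Gamma z+e$. Here $z$ is uniform, and the entries of $e$ are independent rounded $N(0,m)$ variables. In Ring-LWE \citep{lpr}, $\Gamma$ is instead a stack of matrices of multiplication by independent uniform elements of $\Z_q[X]/(X^m+1)$. A circuit \emph{solves} the problem if its acceptance probabilities in the two cases differ by at least $1/2$.
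\begin{itemize}
\item[(A1)] For every $C$, all large $m$ and $q\le m^C$, no circuit of size $m^C$ solves LWE.
\item[(A2)] For some $\gamma\in(0,1)$, all large $m$ and $q\le\exp(m^\gamma)$, no circuit of size $\exp(m^\gamma)$ solves LWE.
\item[(A3)] For every $\epsilon>0$, all large $m$ and $q\le\exp(\sqrt m)$, no circuit of size $\exp(m^{1-\epsilon}/\log q)$ solves Ring-LWE.
\end{itemize}
The first two are the usual polynomial and subexponential LWE assumptions. The third says that the running time $\exp(\widetilde O(m/\log q))$ of block lattice reduction \citep{schnorr} is essentially optimal. Some assumption is needed, since the minimax rate can be attained by solving an NP optimization problem.

We write $\T=\mathbb R/\Z$, and $\|z\|$ for the distance from $z\in\T$ to $0$. Note that $\|2z\|=2\|z\|$ whenever $\|z\|\le1/4$. The positive constants $c,C$ may change from line to line.

\section{Our construction and method}

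We begin with the idea. A piece on which the graphon is periodic behaves like a circle, and matching two networks requires choosing a rotation $\theta_v$ for each circle. The block between two pieces can enforce a relation such as $\theta_v=2\theta_u$. An edge has only two ends, so we obtain only equations in two variables, whereas LWE needs additions. The gadget of \citet{cfi} would use a node for each solution of $Z=X+Y$. Here those solutions form a two-dimensional torus, which is not a Lipschitz image of an interval.

The Chinese remainder theorem provides a way around this. If $2^kX=0$ and $3^kY=0$ in $\T$, then $Z=X+Y$ is the only solution of
\[
2^kZ=2^kY,\qquad 3^kZ=3^kX .
\]
Each of these equations has two variables. Moreover, every pair of points of $\T$ is within $2^{-k}$ of such a pair $(X,Y)$. For $k$ of order $\log n$, a network on $n$ nodes cannot detect the rounding.

\paragraph{From systems to graphons.}
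A \emph{system} $\Sigma$ has variables $\theta_0,\dots,\theta_{K-1}\in\T$ and equations
\[
\theta_v=a\theta_u+c,\qquad u\ne v,\quad a\in\{1,2,3\},\quad c\in\T,
\]
with at most one equation for each unordered pair of variables. The residual of an equation is $\|\theta_v-a\theta_u-c\|$. The system is \emph{$\delta$-solvable} if some assignment has all residuals at most $\delta$. It is \emph{$\tau$-unsolvable} if every assignment has more than $\tau$ residuals above $\kappa:=1/144$. Setting all constants $c$ to zero gives the homogeneous system $\Sigma^0$.

For $x\in[0,1)$, write $Kx=v(x)+\alpha(x)$, with integer part $v(x)$ and \emph{angle} $\alpha(x)\in[0,1)$. Let
\[
g(z)=\cos2\pi z+\tfrac12\sin4\pi z .
\]
For each equation, set $F(x,y)=F(y,x)=g(\alpha(y)-a\alpha(x)-c)$ when $v(x)=u$ and $v(y)=v$. Set $F=0$ elsewhere, and define
\begin{equation}\label{eq:graphon}
f_\Sigma(x,y)=\frac14+\frac{v(x)+v(y)}{4K}+\frac{F(x,y)}{40K}.
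\end{equation}
Since $|g|\le3/2$ and $|g'|\le4\pi$, this function takes values in $[0,1]$, its slices are $1$-Lipschitz on each of the $K$ equal pieces, and their jumps are below $1/K$. Hence $f_\Sigma\in\F_1$.

Let $\Psi_\theta$ be the measure-preserving bijection of $[0,1)$ that adds $\theta_v$ to the angle on piece $v$. If all residuals of $\theta$ are at most $3\delta$, then
\begin{equation}\label{eq:rotate}
|f_\Sigma(\Psi_\theta x,\Psi_\theta y)-f_{\Sigma^0}(x,y)|\le\delta\qquad\text{for all }x,y .
\end{equation}

\paragraph{From circuits to systems.}
An \emph{addition circuit} has $m$ inputs and gates $w=u+v$, where $u=v$ is allowed. Inputs and gates are called wires. Suppose there are $S$ wires, the depth is $h$, and $M$ distinct gates are outputs. Given $b\in\T^M$, put
\[
\delta=n^{-3},\qquad p=h+6,\qquad k=p+\lceil3\log_2n\rceil .
\]
The system $\Sigma(b)$ has variables $w_0,\dots,w_p$ for each wire $w$. Each gate $w=u+v$ has three private arrays of variables $X_{ij},Y_{ij},Z_{ij}$, $0\le i,j\le k$, and the following equations, for all indices in range:
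\begin{align}
&X_{i+1,j}=2X_{ij},\quad X_{i,j+1}=3X_{ij},\quad\text{and likewise for $Y$ and $Z$};\label{eq:array}\\
&X_{kj}=0,\quad Z_{kj}=Y_{kj},\quad Y_{ik}=0,\quad Z_{ik}=X_{ik};\label{eq:boundary}\\
&X_{i0}=u_i,\quad Y_{i0}=v_i,\quad Z_{i0}=w_i\qquad(0\le i\le p);\label{eq:link}\\
&w_0=b_r\qquad\text{if $w$ is the $r$th output}.\label{eq:output}
\end{align}
A one-variable equation $\theta=c$ abbreviates the three equations $\theta'=\theta$, $\theta''=2\theta$, $\theta''=\theta'+c$, with two fresh variables. Their residuals can be made $0,0,\|\theta-c\|$. Conversely, if all three are at most $\kappa$, then $\|\theta-c\|\le3\kappa$. Every equation belongs to exactly one gate, and the number of variables is
\begin{equation}\label{eq:size}
K_0\le10(k+1)^2S .
\end{equation}

\paragraph{The matching method.}
Algorithm~\ref{alg} will show that the construction is essentially the worst case. It follows the sample-and-enumerate principle of \citet{afk} and \citet{zhang}. Zhang uses the sampled nodes as cluster centers. Here they serve as coordinates: nodes are compared through their connection probabilities to the sample.

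\medskip
\begin{algorithm}[H]
\caption{Matching through $d$ anchors}\label{alg}
\KwIn{$A^{(1)},A^{(2)}$, the number of seeds $s$, and an integer $2\le d\le n$}
Let $\widehat W^{(\ell)}$ be a best Frobenius approximation of $A^{(\ell)}$ of rank at most $\lceil n^{1/3}\rceil$, breaking ties by a random relabeling of the nodes\;
If $d\le s$, let $I=(1,\dots,d)$ and $\mathcal J=\{I\}$. Otherwise let $N=\min(n,d^6)$, let $I$ be a uniform $d$-tuple of distinct elements of $[N]$, and let $\mathcal J=[N]^d$\;
For each $J\in\mathcal J$, find a permutation matrix $P_J$ minimizing $\|P\widehat W^{(1)}_{\cdot I}-\widehat W^{(2)}_{\cdot J}\|_F$ by the Hungarian algorithm\;
Return the $P_J$ that minimizes $\|P_J\widehat W^{(1)}P_J^T-\widehat W^{(2)}\|_F$\;
\end{algorithm}
\medskip

The running time is $n^{O(1)}$ if $d\le s$, and $N^dn^{O(1)}$ otherwise. Here and in the reductions below, real numbers are kept to $O(\log n)$ bits, which has a negligible effect on losses and probabilities.

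\section{Proof of the lower bounds}

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. The following hold for all large $n$ and all $0\le s\le n/2$.
\begin{itemize}
\item[(a)] Unconditionally, $\R(n,s,\infty)\ge cn^{-1/4}$.
\item[(b)] Under (A1), for each fixed $t$, $\ \R(n,s,n^t)\ge n^{-\epsilon}(s+1)^{-3/2}$.
\item[(c)] Under (A2), for each fixed $t$, $\ \R(n,s,n^t)\ge(\log n)^{-9-7/\gamma}(s+1)^{-3/2}$.
\item[(d)] Under (A3), uniformly in $t\ge1$, $\ \R(n,s,n^t)\ge(\log n)^{-11-\epsilon}(s+t)^{-3/2-\epsilon}$.
\end{itemize}
\end{theorem}

We first analyze the system, then the graphon, and then combine the two.

\subsection{The system}

\begin{lemma}\label{lem:system}
(i) If on some input in $\T^m$ every output of the circuit is within $\delta$ of the corresponding entry of $b$, then $\Sigma(b)$ is $\delta$-solvable.

(ii) Suppose that
\begin{equation}\label{eq:many}
M\ge m(h+\log_2S+8).
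\end{equation}
If the $b_r$ are independent uniform multiples of $1/q$, with $q\ge20$, then $\Sigma(b)$ is $m$-unsolvable with probability at least $1-4^{-m}$.
\end{lemma}

\begin{proof}
(i) Let $\bar w$ be the value of wire $w$, and set $w_i=2^i\bar w$. For a gate $w=u+v$, let $\bar X$ be a multiple of $2^{-k}$ nearest to $\bar u$, let $\bar Y$ be a multiple of $3^{-k}$ nearest to $\bar v$, and put $\bar Z=\bar X+\bar Y$. Set $X_{ij}=2^i3^j\bar X$, and likewise for $Y$ and $Z$. Then \eqref{eq:array} and \eqref{eq:boundary} hold exactly, \eqref{eq:link} holds within $2^{p-k}\le\delta$, and \eqref{eq:output} holds within $\delta$.

(ii) Consider an assignment with at most $m$ residuals above $\kappa$. Choose a set of exactly $m$ gates that contains all these equations. Call these gates faulty and the others sound. At a sound gate, \eqref{eq:array}--\eqref{eq:output} hold within $\kappa':=3\kappa=1/48$.

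\emph{The arrays add.} At a sound gate, put $E_{ij}=Z_{ij}-X_{ij}-Y_{ij}$. We claim that
\begin{equation}\label{eq:add}
\|E_{ij}\|\le3\kappa'\qquad\text{for all }i,j .
\end{equation}
If $i=k$ or $j=k$, this follows from \eqref{eq:boundary}. Otherwise, assume it for $E_{i+1,j}$ and $E_{i,j+1}$. By \eqref{eq:array}, both $\|2E_{ij}\|$ and $\|3E_{ij}\|$ are at most $6\kappa'$. Subtracting gives $\|E_{ij}\|\le12\kappa'=1/4$. Therefore $\|E_{ij}\|=\|2E_{ij}\|/2\le3\kappa'$, and \eqref{eq:add} follows by backward induction.

\emph{The wires add with high precision.} For each wire $w$, let $\hat w$ minimize $\max_{0\le i\le p}\|2^iz-w_i\|$ over $z\in\T$. At a sound gate, put $z_p=X_{p0}$. If $\|z_{i+1}-X_{i+1,0}\|\le\kappa'$, then $\|z_{i+1}-2X_{i0}\|\le2\kappa'$, so some $z_i$ with $2z_i=z_{i+1}$ satisfies $\|z_i-X_{i0}\|\le\kappa'$. This is the usual shadowing argument for the doubling map. With \eqref{eq:link}, it gives $\|2^iz_0-u_i\|\le2\kappa'$ for all $i\le p$. Consequently
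\[
\|2^i\hat u-u_i\|\le2\kappa',\qquad\|2^i\hat u-X_{i0}\|\le3\kappa'\qquad(0\le i\le p),
\]
and the same holds for $(v,Y)$ and $(w,Z)$. By \eqref{eq:add}, $\|2^i(\hat w-\hat u-\hat v)\|\le12\kappa'=1/4$ for all $0\le i\le p$. Hence
\begin{equation}\label{eq:precise}
\|\hat w-\hat u-\hat v\|\le2^{-p}.
\end{equation}
If this gate is the $r$th output, we also have $\|\hat w-b_r\|\le3\kappa'=1/16$.

\emph{Counting.} For inputs and faulty gates, let $\tilde w$ be $\hat w$ rounded to a multiple of $2^{-p}$. For sound gates, define $\tilde w=\tilde u+\tilde v$ recursively. By \eqref{eq:precise} and induction, a wire of depth $j$ satisfies
\[
\|\tilde w-\hat w\|\le(2^{j+1}-1)2^{-p}\le1/32 .
\]
So $\|\tilde w-b_r\|<1/10$ at every sound output.

The values $\tilde w$ are determined by the faulty set and by $2m$ rounded values, for which there are at most $S^m2^{2pm}$ choices. For a fixed choice, each of the at least $M-m$ sound outputs is within $1/10$ of its $b_r$ with probability at most $1/5+1/q\le1/4$, independently. By \eqref{eq:many}, an assignment as above exists with probability at most $S^m2^{2pm}4^{m-M}\le4^{-m}$.
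\end{proof}

\subsection{The graphon}

A permutation of the nodes need not act by rotations. The next lemma allows us to extract rotations from it.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\zeta\in(0,1]$ with the following property. Let $(U,U')$ and $(V,V')$ be independent random points of $\T^2$ whose four marginals are within $1$-Wasserstein distance $\zeta$ of the uniform law. Then
\[
\E\{g(V-U)-g(V'-U')\}^2\ \ge\ \zeta\,\Pr\big(\|(V'-V)-(U'-U)\|>\kappa\big).
\]
\end{lemma}

\begin{proof}
Suppose that laws $\mu_j,\nu_j$ of the two pairs violate the claim with $\zeta=1/j$. Write $\mathcal E_j$ for the expectation and $p_j$ for the probability, so that $\mathcal E_j<p_j/j$. Along a subsequence, $\mu_j\to\mu$ and $\nu_j\to\nu$ weakly. The limits have uniform marginals, and by continuity
\begin{equation}\label{eq:support}
g(v-u)=g(v'-u')\qquad\text{for all }(u,u')\in\operatorname{supp}\mu,\ (v,v')\in\operatorname{supp}\nu .
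\end{equation}
The autocorrelation
\[
g^\star(z)=\int g(y)g(y+z)\,dy=\tfrac12\cos2\pi z+\tfrac18\cos4\pi z
\]
is a strictly decreasing function of $\|z\|$. Multiply \eqref{eq:support} for two points $(u_1,u_1'),(u_2,u_2')$ of $\operatorname{supp}\mu$ and integrate over $\nu$. This gives $g^\star(u_1-u_2)=g^\star(u_1'-u_2')$, so $\|u_1-u_2\|=\|u_1'-u_2'\|$. Thus $\operatorname{supp}\mu$ is the graph of an isometry $u'=\sigma u+\theta$, with $\sigma=\pm1$. Likewise $\operatorname{supp}\nu$ is the graph of $v'=\sigma'v+\theta'$.

Taking $v=u$ in \eqref{eq:support} shows that $\sigma=\sigma'$, because $g$ is not constant. Then $g(z)=g(\sigma z+\theta'-\theta)$ for all $z$. The first harmonic forces $\theta'=\theta$, and the second forces $\sigma=1$.

By equicontinuity, we now have
\[
\int\{g(v-u)-g(v'-u')\}^2\,d\mu_j(u,u')\longrightarrow2g^\star(0)-2g^\star(v'-v-\theta)
\]
uniformly in $(v,v')$. The limit is bounded away from zero where $\|v'-v-\theta\|\ge\kappa/2$. Hence $\nu_j(\|v'-v-\theta\|\ge\kappa/2)\le C\mathcal E_j$ for large $j$, and the same argument applies to $\mu_j$. So $p_j\le2C\mathcal E_j<2Cp_j/j$, which is impossible for large $j$.
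\end{proof}

Call a list of $n$ points \emph{regular} if its empirical distribution function is everywhere within $n^{-2/5}$ of the uniform one. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$ a uniform sample is regular and stays so after any $n^{1/3}$ of its points are changed.

\begin{lemma}\label{lem:far}
Let $c_1=\sqrt\zeta/80$ and let $n$ be large. Suppose $\Sigma$ has $K\le n^{1/3}$ variables and is $\tau$-unsolvable, with $\tau\le K$. Let $W^{(1)}$ and $W^{(2)}$ be obtained by evaluating $f_{\Sigma^0}$ and $f_\Sigma$, respectively, on regular lists. Then every permutation matrix $P$ satisfies
\[
\Loss(P)>c_1\sqrt\tau/K^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $P$ violates the claim, so that $\Loss(P)^2\le c_1^2/K^3$. Each slice of $F$ integrates to zero, and each slice of \eqref{eq:graphon} has total variation at most $2$. Integration by parts then shows that, in either matrix, the row mean of a node in piece $v$ is within $2n^{-2/5}$ of $v/(4K)$ plus a common constant. Nodes in different pieces therefore have row means at least $1/(8K)$ apart. By Cauchy--Schwarz, at most $64K^2n\,\Loss(P)^2\le64c_1^2n/K$ nodes are matched to a different piece.

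Each piece contains $(1+o(1))n/K$ nodes of each network. So at least $n/(2K)$ matched pairs have both nodes in piece $v$. Let $(\alpha_v,\alpha_v')$ be the angles, in networks 1 and 2, of a uniformly chosen such pair, independently over $v$. By regularity, both marginals are within Wasserstein distance $128c_1^2+o(1)\le\zeta/3$ of uniform.

Consider the random assignment $\theta_v=\alpha_v'-\alpha_v$. For an equation $\theta_v=a\theta_u+c$, apply Lemma~\ref{lem:rigid} to
\[
(U,U')=(a\alpha_u,\ a\alpha_u'+c),\qquad(V,V')=(\alpha_v,\alpha_v').
\]
The event in that lemma says exactly that the residual exceeds $\kappa$. The probabilities of these events sum to more than $\tau$. Different equations occupy different blocks of the matrices, so
\[
\Loss(P)^2>\frac1{(2K)^2}\cdot\frac1{(40K)^2}\cdot\zeta\tau=\frac{c_1^2\tau}{K^4},
\]
a contradiction.
\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:reduce}
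Let $m$ and $n$ be large, and let $c_0=c_1/100$. Suppose a method of size $T$, using $s\le n^{1/3}$ seeds, has expected loss at most $\rho$ throughout $\F_1$. Given an addition circuit satisfying \eqref{eq:many} and a vector $b$, one can distinguish the two cases of Lemma~\ref{lem:system} with advantage at least $0.8$:
\begin{itemize}
\item[(i)] at cost $T+n^{O(1)}$, if $(2s+1)K_0\le n^{1/3}$ and $\rho\le c_0\sqrt m\,K_0^{-2}(s+1)^{-3/2}$;
\item[(ii)] at cost $n^{3s}(T+n^{O(1)})$, if $K_0\le n^{1/3}$ and $\rho\le c_0\sqrt m\,K_0^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The difficulty is to supply correct seeds without knowing a solution of $\Sigma(b)$.

(i) Draw $\xi$ and $\eta$ as in the model. Take $2s+1$ disjoint copies of $\Sigma(b)$, with $K=(2s+1)K_0$ variables in all. In each copy whose pieces contain a seed, set all constants to zero. Call the result $\Sigma$. At least $s+1$ copies are unchanged, and $\Sigma^0$ does not depend on the seeds. Put
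\[
W^{(1)}_{ij}=f_{\Sigma^0}(\xi_i,\xi_j),\qquad W^{(2)}_{ij}=f_\Sigma(\eta_i,\eta_j).
\]
Sample the two networks and run the method. We know both matrices, so we can compute the loss. Accept if it is at most $\Delta/2$, where
\[
\Delta=c_1\sqrt{(s+1)m}/K^2\ge25\rho .
\]

If $\Sigma(b)$ is $m$-unsolvable, then $\Sigma$ is $(s+1)m$-unsolvable. By Lemma~\ref{lem:far}, we reject with probability $1-o(1)$.

If $\Sigma(b)$ is $\delta$-solvable, let $\theta$ equal a fixed $\delta$-solution on the unchanged copies and zero on the others. Given $\xi$, the map $\Psi_\theta$ is a fixed measure-preserving bijection that fixes every seed. Hence, with $\eta_i'=\Psi_\theta^{-1}\eta_i$, the pair $(\xi,\eta')$ has exactly the law prescribed by the model. By \eqref{eq:rotate},
\[
|W^{(2)}_{ij}-f_{\Sigma^0}(\eta_i',\eta_j')|\le\delta .
\]
So our networks can be coupled to agree, with probability at least $1-n^2\delta$, with a genuine seeded pair from $f_{\Sigma^0}$. By Markov's inequality, with probability at least $0.9-1/n$ the computed loss is at most $10\rho+\delta\le\Delta/2$.

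(ii) Use the single copy $\Sigma=\Sigma(b)$ and $\Delta=c_1\sqrt m/K_0^2$. Draw $\xi$ and the non-seed $\eta_i$. Enumerate all assignments of multiples of $\delta$ to the at most $s$ variables whose pieces contain seeds. For each of these at most $n^{3s}$ guesses, rotate the seeds accordingly to obtain $\eta_1,\dots,\eta_s$, and run the test above. Accept if any run accepts.

In the unsolvable case, with probability $1-o(1)$ all the lists are regular, and every run rejects. In the solvable case, round a fixed $\delta$-solution to multiples of $\delta$. The result $\theta$ has residuals at most $3\delta$. One of the guesses agrees with $\theta$, and for that run $(\xi,\Psi_\theta^{-1}\eta)$ has the law of the model. The coupling in (i) applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $f(x,y)=\frac12(\mathbf 1_{x\ge1/2}+\mathbf 1_{y\ge1/2})\in\F_1$. For a matching $\pi$, put $u_i=\mathbf 1_{\xi_i\ge1/2}-\mathbf 1_{\eta_{\pi(i)}\ge1/2}$. The squared loss is
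\[
\frac1{4n^2}\sum_{i,j}(u_i+u_j)^2\ge\frac1{2n}\sum_iu_i^2\ge\frac1{2n}\Big|\sum_iu_i\Big| .
\]
The last sum does not depend on $\pi$. Since $n-s\ge n/2$, the central limit theorem shows that its absolute value exceeds $\sqrt n$ with probability bounded away from zero.

By (a), we may assume that $s\le n^{1/6}$ in (b) and (c), and that $s+t\le n^{1/6}$ in (d). We will choose a power of two $m\le n$. Let $Q$ be the power of two in $[n^4,2n^4)$. By Linnik's theorem, the least prime $q\equiv1\pmod Q$ is at most $Q^{O(1)}$. So $n^4\le q\le n^{O(1)}$ and $q\equiv1\pmod{2m}$.

Given an LWE or Ring-LWE instance, divide its vector by $q$ to obtain $b\in\T^M$. Take an addition circuit whose integer matrix is congruent to $\Gamma$ modulo $q$. In the planted case, $\|e\|_\infty\le m$ with probability $1-o(1)$, and then the input $z/q$ gives outputs within $m/q\le\delta$ of $b$. In the uniform case, $b$ is as in Lemma~\ref{lem:system}(ii). So Lemma~\ref{lem:reduce}, whenever it applies, solves the problem. We represent residues in $\{1,\dots,q\}$. Multiplication by such a constant takes $O(\log n)$ gates, by doubling and adding.

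(b), (c) Computing each row of $\Gamma$ by a balanced sum gives $h=O(\log n)$ and $S=O(Mm\log n)$. Thus \eqref{eq:many} holds with $M=m\lceil C\log n\rceil$, and \eqref{eq:size} gives $K_0=O(m^2\log^4n)$. By Lemma~\ref{lem:reduce}(i), a method of size $n^t$ with
\[
\rho\le c\,m^{-7/2}(\log n)^{-8}(s+1)^{-3/2}
\]
solves LWE in size $n^{O(1)}$. For (b), take $m\asymp n^{\min(\epsilon,1/4)/4}$, which contradicts (A1). For (c), take $m\asymp(\log n)^{2/\gamma}$, which contradicts (A2). Both choices satisfy $M\le m^3$ and $(2s+1)K_0\le n^{1/3}$, and give the stated bounds.

(d) The field $\Z_q$ contains a primitive $2m$th root of unity. By the fast Fourier transform, multiplication by a fixed ring element takes $O(\log m)$ layers of width $m$, in which each value is a linear combination of two earlier values. Put $\lambda=\log m\log n$. One ring multiplication then needs $O(m\lambda)$ gates and depth $O(\lambda)$. So $\lceil C\lambda\rceil$ ring elements suffice for \eqref{eq:many}, and
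\[
S=O(m\lambda^2),\qquad K_0=O(m\lambda^4).
\]
Let $\Lambda=(s+t)\log^2n$, $\beta=\min(\epsilon,1)/4$ and $m\asymp\Lambda^{1+\beta}$. Then $K_0\le n^{1/3}$, $M\le m^3$ and $q\le\exp(\sqrt m)$. By Lemma~\ref{lem:reduce}(ii), a method of size $n^t$ with $\rho\le cm^{-3/2}\lambda^{-8}$ solves Ring-LWE in size
\[
n^{O(s+t)}=\exp\{O(\Lambda/\log q)\}\le\exp(m^{1-\beta/3}/\log q),
\]
contradicting (A3). Finally, for large $n$,
\[
cm^{-3/2}\lambda^{-8}\ge\Lambda^{-3/2-2\beta}(\log n)^{-8}\ge(s+t)^{-3/2-\epsilon}(\log n)^{-11-\epsilon}.\qedhere
\]
\end{proof}

\subsection{Globally Lipschitz graphons}

The graphons \eqref{eq:graphon} have small jumps. Without jumps, the same treatment of seeds gives a barrier based on graph isomorphism, for which quasipolynomial algorithms are known \citep{babai} but polynomial-size circuits are not.

\begin{theorem}\label{thm:gi}
Fix $\epsilon,t>0$. Suppose that for every large $n$ there are $s\le n^{1/3}$ and a method of size $n^t$, using $s$ seeds, whose expected loss is at most $n^{-\epsilon}(s+1)^{-3/2}$ on all $1$-Lipschitz graphons. Then graph isomorphism has polynomial-size circuits.
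\end{theorem}

\begin{proof}
Given two graphs of equal order, add a universal vertex to each and then attach a leaf to every vertex. The resulting graphs $G_1,G_2$, on $K_0$ vertices, are isomorphic exactly when the original ones are. Each is connected, and its vertices have distinct neighborhoods. Put $n=K_0^{\lceil3/\epsilon\rceil+7}$ and $K=(2s+1)K_0$, so that $K\le\sqrt n$ for large $K_0$.

Let $\psi(x)=\|\alpha(x)\|$. For a $K\times K$ adjacency matrix $B$, the graphon
\[
f_B(x,y)=K^{-1}\psi(x)\psi(y)B_{v(x)v(y)}
\]
is $1$-Lipschitz. Let $B_1$ consist of $2s+1$ disjoint copies of $G_1$. Draw $\xi,\eta$ as in the model, and obtain $B_2$ by replacing each seedless copy by $G_2$. Run the method on networks drawn from $f_{B_1}$ and $f_{B_2}$, and compute the loss.

If $G_1\cong G_2$, a permutation of the seedless pieces turns $f_{B_2}$ into $f_{B_1}$. The data then follow the model exactly, and the loss is at most $10K_0^{-3}(s+1)^{-3/2}$ with probability at least $0.9$.

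Suppose that $G_1\not\cong G_2$. With probability $1-o(1)$, each piece contains at least $n/(4K)$ nodes of network 2 with $\psi\ge1/4$. Fix any matching and a copy of $G_2$, and choose one such node in each piece $u$ of this copy. Let its partner lie in piece $\sigma(u)$ and have $\psi$-value $\psi'_u\le1/2$. We claim that for some pair of chosen nodes, the two matched probabilities differ by at least $1/(256K)$.

If not, every edge $uv$ of $G_2$ satisfies $\psi_u'\psi_v'(B_1)_{\sigma(u)\sigma(v)}>1/32$. So $\sigma$ preserves edges, and every $\psi'_u$ exceeds $1/16$. It follows that $\sigma$ preserves non-edges too. Distinct neighborhoods make $\sigma$ injective, and connectedness places its image in one copy of $G_1$. Then $\sigma$ is an isomorphism, a contradiction.

Average the claim over the chosen nodes and sum over the at least $s+1$ copies of $G_2$. This gives $\Loss^2\ge(s+1)(4K)^{-2}(256K)^{-2}$, so $\Loss\ge cK_0^{-2}(s+1)^{-3/2}$. For large $K_0$, the two cases are therefore distinguished with bounded error. Amplifying and fixing the random bits gives deterministic circuits.
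\end{proof}

\section{Proof of the upper bound}

\begin{theorem}\label{thm:upper}
For every $f\in\F_L$, Algorithm~\ref{alg} has expected loss at most
\[
C\big\{(\log d/d)^{3/2}+n^{-1/4}\big\},
\]
where $C$ depends only on $L$.
\end{theorem}

Without seeds, $d\asymp\log n/\log\log n$ gives error $O\big((\log\log n)^3(\log n)^{-3/2}\big)$ in polynomial time. For $t$ above an absolute constant, $d=\min\{n,\max(s,\lfloor t/2\rfloor)\}$ fits within size $n^t$. Together with Theorem~\ref{thm:lower}, this establishes \eqref{eq:rate}.

\begin{proof}
Let $\phi(x)$ be $x$ plus the sum of $\min(|I_j|,|I_{j+1}|)$ over the breakpoints in $(0,x]$. Then $\phi$ is increasing, takes values in $[0,2]$, and satisfies
\[
|f(x,y)-f(x',y)|\le L|\phi(x)-\phi(x')| .
\]
Moreover, for every $x$ and $r\le1/2$,
\begin{equation}\label{eq:ball}
|\phi-\phi(x)|\le3r\quad\text{on some interval of length }r .
\end{equation}
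Indeed, if the piece of $x$ has length at least $r$, we choose the interval inside it. Otherwise we take $[x,x+r)$ or $(x-r,x]$, and charge each jump to the adjacent piece on the side of $x$. These pieces have total length at most $2r$.

\emph{Sampling error.} Let $\omega$ be the sum, over both networks, of the $1$-Wasserstein distances between the empirical and population laws of $\phi$. Each distance is the $L^1$ distance between two distribution functions on $[0,2]$, so $\E\omega\le2n^{-1/2}$. Matching the two samples in increasing order gives
\begin{equation}\label{eq:sorted}
\frac1n\sum_i|\phi(\xi_{(i)})-\phi(\eta_{(i)})|^2\le2\omega .
\end{equation}

\emph{Estimation error.} This step is standard \citep[cf.][]{xu}. Drop the index $\ell$ and let $r_0=\lceil n^{1/3}\rceil$. Grouping the rows by $r_0$ equal cells of $[0,2]$ gives a matrix $W'$ of rank at most $r_0$ with $\|W'-W\|_F\le2Ln/r_0$. Expanding $\|A-\widehat W\|_F^2\le\|A-W'\|_F^2$ gives
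\[
\|\widehat W-W\|_F^2-\|W'-W\|_F^2\le2\sqrt{2r_0}\,\|A-W\|_{\rm op}\|\widehat W-W'\|_F .
\]
Hence $\|\widehat W-W\|_F\le\|W'-W\|_F+2\sqrt{2r_0}\|A-W\|_{\rm op}$. Since $\E\|A-W\|_{\rm op}^2\le Cn$ \citep[Section 4.4]{vershynin}, we obtain
\begin{equation}\label{eq:estimate}
n^{-2}\,\E\|\widehat W-W\|_F^2\le Cn^{-2/3}.
\end{equation}
By exchangeability, the same bound holds for the mean squared error of each fixed column.

\emph{The anchors control distances.} For $\chi=f(x,\cdot)-f(x',\cdot)$, put $D(x,x')=\|\chi\|_2$ and $D_I(x,x')^2=d^{-1}\sum_{a\in I}\chi(\xi_a)^2$. Let $r=96\log d/d$. We may assume $r\le1/2$, since otherwise the theorem is trivial. By \eqref{eq:ball},
\[
\|\chi\|_\infty\le r^{-1/2}\|\chi\|_2+6Lr .
\]
If $D\ge6Lr^{3/2}$, then $\|\chi\|_\infty^2\le4D^2/r$. The $\xi_a$ are independent and uniform, so Chernoff's bound gives $\Pr(D_I\le D/2)\le e^{-dr/16}=d^{-6}$. Take a union bound over the pairs from a $d^{-2}$-net for $\phi$ with at most $3d^2$ points. With probability at least $1-9d^{-2}$,
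\begin{equation}\label{eq:compare}
D(x,x')\le2D_I(x,x')+C(\log d/d)^{3/2}\qquad\text{for all }x,x' .
\end{equation}

\emph{One candidate is good.} If $d\le s$, let $J=I$. Otherwise let $J$ be the image of $I$ under the increasing matching between $\xi_1,\dots,\xi_N$ and $\eta_1,\dots,\eta_N$. In that case, given the positions and the estimates, each entry of $I$ and of $J$ is uniform on $[N]$.

Put $U=W^{(1)}_{\cdot I}$ and $V=(f(\eta_i,\xi_a))_{i\le n,\,a\in I}$, and write $|\cdot|=(nd)^{-1/2}\|\cdot\|_F$. Apply the column version of \eqref{eq:estimate} and, if $d>s$, apply \eqref{eq:sorted} to the first $N$ nodes. We find that
\[
\varepsilon:=|\widehat W^{(1)}_{\cdot I}-U|+|\widehat W^{(2)}_{\cdot J}-V|\qquad\text{satisfies}\qquad\E\varepsilon\le C(d^{-3/2}+n^{-1/4}).
\]
Let $P_J$ match $i$ to $\pi(i)$. Comparing it with the increasing matching of all the nodes gives
\begin{equation}\label{eq:assignment}
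\Big\{\frac1n\sum_iD_I(\xi_i,\eta_{\pi(i)})^2\Big\}^{1/2}=|P_JU-V|\le L\sqrt{2\omega}+2\varepsilon .
\end{equation}
Every $\chi^2$ is $4L$-Lipschitz as a function of $\phi$, so its average over either sample is at most $\|\chi\|_2^2+4L\omega$. Changing the two arguments of $f$ one at a time therefore yields
\begin{equation}\label{eq:loss}
\Loss(P_J)\le2\Big\{\frac1n\sum_iD(\xi_i,\eta_{\pi(i)})^2+4L\omega\Big\}^{1/2}.
\end{equation}
The selection in Step 4 adds at most $2n^{-1}\sum_\ell\|\widehat W^{(\ell)}-W^{(\ell)}\|_F$ to this loss. Combining \eqref{eq:estimate}--\eqref{eq:loss}, and using $\Loss\le1$ when \eqref{eq:compare} fails, completes the proof.
\end{proof}

\section{Discussions}

The difficulty that we have found lies in alignment. By \eqref{eq:estimate}, each probability matrix can be estimated in polynomial time with error $O(n^{-1/3})$. The reduction also knows the graphon $f_{\Sigma^0}$, so Theorem~\ref{thm:lower} remains true for methods that are given its description. The exponent $3/2$ has a simple meaning. To escape $s$ seeds one needs about $s$ pieces, smoothness then limits the amplitude to $1/s$, and the constraints occupy a $1/s$ fraction of the matrix.

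The lower bounds are minimax statements, and the number of pieces in the hard graphons grows with $n$. Without seeds, part (c) needs only a power of $\log n$ pieces, and the jumps tend to zero. The reductions also use the independence of the non-seed positions, so they say nothing about two networks on identical latent positions. The proof of Theorem~\ref{thm:upper} allows any dependence between the two networks.

Two gaps remain. First, under (A3) the exponent of $1/\log n$ in the best unseeded polynomial-time rate lies between $3/2$ and $11$, and we have not determined it. Second, Theorem~\ref{thm:lower} does not cover globally Lipschitz graphons, because joining our circles by paths destroys their rotational symmetry. For that subclass we have proved only Theorems~\ref{thm:gi} and~\ref{thm:upper}. A polynomial-time method with a polynomial rate there would have to exploit the complete absence of jumps.

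\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2002)]{afk} S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Mathematical Programming}, 92, 2002.
\bibitem[Babai(2016)]{babai} L. Babai. Graph isomorphism in quasipolynomial time. \emph{STOC}, 2016.
\bibitem[Bruna et~al.(2021)]{bruna} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Cai et~al.(1992)]{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem[Gao et~al.(2015)]{gao} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43, 2015.
\bibitem[Lagarias(1985)]{lagarias} J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. \emph{SIAM Journal on Computing}, 14, 1985.
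\bibitem[Luo and Gao(2023)]{luo} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.
\bibitem[Lyubashevsky et~al.(2013)]{lpr} V. Lyubashevsky, C. Peikert and O. Regev. On ideal lattices and learning with errors over rings. \emph{Journal of the ACM}, 60, 2013.
\bibitem[Mossel and Xu(2018)]{mossel} E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262, 2018.
\bibitem[O'Donnell et~al.(2014)]{odonnell} R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436, 2014.
\bibitem[Qi et~al.(2025)]{qi} T. Qi, V. Andersson, P. Viechnicki and V. Lyzinski. Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825, 2025.
\bibitem[Regev(2009)]{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.
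\bibitem[Schnorr(1987)]{schnorr} C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. \emph{Theoretical Computer Science}, 53, 1987.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Xu(2018)]{xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem[Zhang(2018)]{zhang} Y. Zhang. Consistent polynomial-time unseeded graph matching for Lipschitz graphons. arXiv:1807.11027, 2018.
\bibitem[Zhang et~al.(2017)]{zlz} Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 2017.
\end{thebibliography}

\end{document}
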